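# A Simple, Optimal Algorithm for Convex Minimization with Ball Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fast learning algorithms repeatedly minimize a convex objective over a small ball. Let $\rho$ be the distance to a minimizer divided by the ball's radius. Known accelerated methods reduce suboptimality by a factor $\epsilon$ using about $\rho^{2/3}\log(1/\epsilon)$ such minimizations, whereas the known lower bound is $\rho^{2/3}$. We close this gap. We propose BallCut, an algorithm that converges superlinearly and needs no line search. Together with new lower bounds, it shows that the optimal number of calls is of order $N=\min\{\rho^2,(\rho\log(1/\epsilon))^{2/3}\}$, even with randomization. Exact minimization takes exactly $\lceil\rho^2\rceil$ calls. In every dimension $d\ge2$, the deterministic complexity is of order $d\log(1+N/d)$. We also determine the complexity for $\ell_p$ balls, and the exact minimax error for oracles that minimize over capsules.

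## 1 Introduction

Objectives in machine learning are often much simpler locally than globally. Within a small ball, the logistic loss has a nearly constant Hessian, and a softmax over many losses has nearly constant weights. In this work, we ask how many local minimizations are needed to solve the global problem.

A *ball oracle* takes a center $y$ and minimizes a convex function $f$ over the ball of radius $r$ around $y$. Carmon et al. (2020) used this oracle to obtain fast algorithms for logistic and $\ell_\infty$ regression. Later applications include minimizing the maximal loss (Carmon et al., 2021) and distributionally robust learning (Carmon and Hausler, 2022).

The complexity of this model is only partly understood. Suppose a minimizer lies within distance $R$ of the starting point, let $\rho=R/r$, and suppose we wish to reduce the initial suboptimality by a factor $\epsilon$. Accelerated methods use about $\rho^{2/3}\log(1/\epsilon)$ calls (Carmon et al., 2020, 2022). Simply recentering the ball at each answer finds an exact minimizer in $\lceil\rho^2\rceil$ calls (Gruntkowska et al., 2025). To our knowledge, the best lower bound is $\Omega(\rho^{2/3})$, regardless of accuracy (Carmon et al., 2020). These results leave two questions. Is the accelerated linear rate optimal? Can exact minimization be accelerated?

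We show that the answer to both is no. Up to universal constants, the optimal number of calls is

$$N=\min\Big\{\rho^2,\ \big(\rho\ln\tfrac1\epsilon\big)^{2/3}\Big\}. \tag{1}$$

For the upper bound, we propose BallCut. After $T\le3\rho^2$ calls, its relative error is at most $\exp(-0.38\,T^{3/2}/\rho)$. For the lower bound, we allow randomized algorithms that see all of $f$ on each queried ball. Even these algorithms need $\lceil\rho^2\rceil$ calls to find an exact minimizer. The improvement over earlier bounds is logarithmic when $\epsilon$ is polynomially small in $\rho$, and it becomes polynomial in $\rho$ at high accuracy.

Our analysis also gives tight bounds in fixed dimension and for $\ell_p$ balls. Theorem 5.4 collects these results.

In §2, we present the main idea using a stronger oracle, for which we obtain an exactly optimal method. In §3, we define the oracle models. In §4, we develop BallCut and its variants, and in §5, we give matching lower bounds. We conclude in §6. Proofs appear in the appendices.

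## 2 An optimal method for a simple oracle

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, the starting point is $x_0=0$, and $x^\star$ is a minimizer with $\|x^\star\|\le R$. Norms are Euclidean unless stated otherwise, and $B(y,r)$ is the closed ball. We write

$$\rho=R/r,\qquad L=\ln(1/\epsilon),\qquad \Delta_t=\max\{f(x_t)-f(x^\star),\,0\},$$

with $L=\infty$ when $\epsilon=0$. Our upper bounds never use the optimality of $x^\star$, so they hold for any reference point of norm at most $R$.

A *capsule* is the set of points within distance $r$ of a line segment. In this section, we assume an oracle that minimizes $f$ over any capsule. We call the resulting algorithm CapsuleCut.

### 2.1 Turning local minimizers into cuts

A *cut* is a point $v$ together with a unit vector $u$ such that

$$f(w)\ge f(v)\quad\text{whenever}\quad\langle u,w-v\rangle\le0. \tag{2}$$

Suppose $v$ minimizes $f$ over $B(y,r)$. If $\|v-y\|<r$, then $v$ is a global minimizer. Otherwise, $v$ and $u=(v-y)/r$ form a cut. Indeed, if $\langle u,w-v\rangle<0$, the segment from $v$ to $w$ begins inside the ball, and convexity gives $f(w)\ge f(v)$. Continuity covers the case $\langle u,w-v\rangle=0$.

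### 2.2 Quantifying the progress from one cut

A cut yields multiplicative progress, in an amount that depends only on two lengths.

**Lemma 2.1.** *Let $(v,u)$ be a cut with $f(v)>f(x^\star)$, and let $x$ be any point. Define $a=\langle u,x^\star-v\rangle$ and $b=\langle u,v-x\rangle$. Then $a>0$, and if $b>0$,*

$$f(v)-f(x^\star)\le\Big(1-\frac b{a+b}\Big)\big(f(x)-f(x^\star)\big).$$

We prove this in Appendix A. To make progress, we want $b$ large and $a$ small. CapsuleCut keeps one iterate for each goal. The first, $x_t$, is the best point so far. The second, $z_t$, runs online gradient ascent on the cut directions, which keeps $\langle u_t,x^\star-z_{t-1}\rangle$ small on average. Minimizing over the capsule around $[x_{t-1},z_{t-1}]$ places the cut at least $r$ beyond both iterates.

### 2.3 CapsuleCut definition and convergence guarantee

> **Algorithm 1: CapsuleCut**
>
> Set $x_0=z_0=0$. For $t=1,\dots,T$:
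>
> 1. Let $x_t$ minimize $f$ over the capsule around $[x_{t-1},z_{t-1}]$.
> 2. Let $y_t$ be the point of this segment nearest to $x_t$. If $\|x_t-y_t\|<r$, return $x_t$.
> 3. Set $u_t=(x_t-y_t)/r$ and $z_t=z_{t-1}+(R/\sqrt T)\,u_t$.
>
> Return $x_T$.

Here and below, an algorithm that stops early has found a global minimizer, and we set $\Delta_T=0$.

**Theorem 2.2 (Convergence bound for CapsuleCut).** *For all $T\ge1$,*

$$\Delta_T\le\big(1-\sqrt T/\rho\big)_+^T\,\Delta_0 .$$

The proof is in Appendix B. Theorem 5.1 shows that no deterministic algorithm has a smaller dimension-free bound, for any $T$ or $\rho$.

## 3 Formulating the oracle models

A capsule can be much longer than a ball. We now return to oracles that act near a single point.

### 3.1 Three oracles

Each oracle receives a center $y$. From weakest to strongest:

- A **cut oracle** either reports a global minimizer, or returns a cut $(v,u)$ with $\langle u,v-y\rangle\ge r$, along with $f(v)$. We call $r$ the depth.
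- A **ball oracle** returns a minimizer $v$ of $f$ over $B(y,r)$, along with $f(v)$.
- A **local oracle** returns the restriction of $f$ to $B(y,r)$.

BallCut needs only a cut oracle, while the matching lower bounds hold for local oracles. For other norms, we measure $r$ and $R$ in the given norm, and we require $u$ to have dual norm one.

An *instance* is a convex $f$ with a minimizer of norm at most $R$. An algorithm *succeeds* if its output $\hat x$ satisfies

$$f(\hat x)-f(x^\star)\le\epsilon\,\big(f(0)-f(x^\star)\big).$$

Queries and outputs may lie anywhere in $\mathbb R^d$. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

### 3.2 Examples of cut oracles

**Exact ball minimization.** By §2.1, a ball oracle implements a cut oracle. The same argument applies to $\ell_p$ balls with $1<p<\infty$, where $u$ is the gradient of the norm at $v-y$.

**Approximate proximal steps.** Suppose $g\in\partial f(v)$ satisfies the condition of Monteiro and Svaiter (2013), namely $\|v-y+g/\lambda\|\le\sigma\|v-y\|$ for some $\lambda>0$ and $\sigma<1$. Suppose also that $\|v-y\|\ge r$. The angle between $-g$ and $v-y$ is acute, with sine at most $\sigma$. Hence $u=-g/\|g\|$ gives a cut of depth $r\sqrt{1-\sigma^2}$.

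**Normalized gradient steps.** Suppose $\|\nabla^2f\|\le M\|\nabla f\|$ everywhere. Given $g=\nabla f(y)\ne0$, let $v=y-g/(2M\|g\|)$. Grönwall's inequality gives $\|\nabla f(v)-g\|\le(\sqrt e-1)\|g\|$. By the same angle bound, $u=-\nabla f(v)/\|\nabla f(v)\|$ gives a cut of depth $1/(3M)$. Such an $f$ has no minimizer unless it is constant, so here our upper bounds apply to a reference point $x^\star$.

## 4 The BallCut algorithm

One could approximate a capsule minimization by bisection along its segment, at the price of a logarithmic factor. BallCut instead makes one query per iteration.

### 4.1 Replacing the capsule with one ball

Given $\theta_t\in(0,1]$, BallCut queries

$$y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$$

and receives a cut $(v_t,u_t)$. It sets $x_t$ to the better of $x_{t-1}$ and $v_t$. We describe the iteration with three scalars:

$$\pi_t=\ln\frac{\Delta_{t-1}}{\Delta_t},\qquad \beta_t=\frac{\langle u_t,v_t-x_{t-1}\rangle}r,\qquad \zeta_t=\frac{\theta_t\langle u_t,x^\star-z_{t-1}\rangle}r .$$

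Here $\pi_t\ge0$ is the progress, $\beta_t$ measures how far the cut lies beyond $x_{t-1}$, and $\zeta_t$ measures the error of $z_{t-1}$. Only $\beta_t$ is observable.

With a capsule we had $\beta_t\ge1$, but now $\beta_t$ can be any real number. BallCut compensates by giving direction $u_t$ the weight

$$s_t=\frac1{\max\{1,\,2\beta_t\}} .$$

**Lemma 4.1.** *In any norm, if $\Delta_t>0$, the following hold.*

1. *If $\beta_t>0$, then $\beta_t-1+\zeta_t>0$ and $\pi_t\ge\theta_t\beta_t/(\beta_t-1+\zeta_t)$.*
2. *If $\beta_t\le0$ or $\theta_t=1$, then $\zeta_t>1$.*
3. *In all cases, $\pi_t\ge\theta_t(1+s_t^2-2s_t\zeta_t)$.*

We prove Lemma 4.1 in Appendix C. By part 3, each iteration makes $\theta_t$ progress, up to a term that is linear in $x^\star-z_{t-1}$. Online learning controls the sum of these terms.

### 4.2 BallCut definition and convergence guarantee

> **Algorithm 2: BallCut**
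>
> Set $x_0=z_0=0$. For $t=1,\dots,T$:
>
> 1. Query $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$. If the oracle reports a minimizer, return it. Otherwise receive $(v_t,u_t)$.
> 2. Let $x_t$ be whichever of $x_{t-1}$ and $v_t$ has the smaller objective value.
> 3. Set $z_t=z_{t-1}+(r/\theta_t)\,s_tu_t$.
>
> Return $x_T$.

Apart from the oracle call, an iteration takes $O(d)$ arithmetic operations.

**Theorem 4.2 (Convergence bound for BallCut).** *If $1\ge\theta_1\ge\dots\ge\theta_T>0$, then*

$$\Delta_T\le\Delta_0\exp\Big(-\theta_T^3\Big[\sum_{t=1}^T\theta_t^{-2}-\rho^2\Big]\Big).$$

The proof is in Appendix D.

### 4.3 Choosing parameters

The next result, also proved in Appendix D, gives three useful settings.

**Corollary 4.3.**

1. *If $T\le3\rho^2$ and $\theta_t=\sqrt{T/3}/\rho$, then $\Delta_T\le\Delta_0\exp\big(-2T^{3/2}/(\sqrt{27}\rho)\big)$. This is at most $\epsilon\Delta_0$ when $T\ge1.89(\rho L)^{2/3}$.*
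2. *If $0<L\le\rho^2$ and $\theta_t=6L/(t+6L)$, then $\Delta_T\le\epsilon\Delta_0$ for all $T\ge7(\rho L)^{2/3}$.*
3. *If we set $\theta_t=1$ and replace $s_t$ by $1$, then $\Delta_T=0$ for all $T\ge\rho^2$.*

With a ball oracle, the third setting is the ball-proximal method, and its guarantee is due to Gruntkowska et al. (2025). The last two settings do not use $R$. Running them side by side therefore reaches accuracy $\epsilon$ within $O(1+N)$ calls without knowledge of $R$.

### 4.4 Accommodating other norms

Lemma 4.1 does not depend on how $z_{t-1}$ is chosen. Consider any online learner that picks $z_{t-1}$ before seeing $g_t$ and guarantees

$$\sum_{t=1}^T\langle g_t,w-z_{t-1}\rangle\le\mathrm{Reg}_T\quad\text{whenever }\|w\|\le R\text{ and all }\|g_t\|_*\le1 .$$

We replace step 3 of BallCut by passing $g_t=s_tu_t$ to this learner.

**Theorem 4.4 (Convergence bound in any norm).** *If $rT<\mathrm{Reg}_T$, then $\theta_t=rT/(4\,\mathrm{Reg}_T)$ gives*

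$$\Delta_T\le\Delta_0\exp\Big(-\frac{rT^2}{8\,\mathrm{Reg}_T}\Big).$$

*If $rT\ge\mathrm{Reg}_T$, then $\theta_t=s_t=1$ gives $\Delta_T=0$.*

We prove this in Appendix E. For $\ell_p$ with $1<p<\infty$, let $\kappa=\max\{2,p\}$. Online mirror descent achieves $\mathrm{Reg}_T=C_pRT^{1-1/\kappa}$, where $C_p$ depends only on $p$ (Nemirovski and Yudin, 1983; Srebro et al., 2011).

### 4.5 Exploiting low dimension

When $d$ is small, we choose $z_t$ as a center of gravity. Fix $\theta_t=\theta$. Let $\beta_t^+=\max\{\beta_t,0\}$ and $E_t(w)=\theta\langle u_t,w-z_{t-1}\rangle/r$. Define the convex function

$$\psi_t(w)=\begin{cases}\dfrac{\beta_t^+}{\beta_t^++E_t(w)}&\text{if }\beta_t^++E_t(w)>0,\\[2mm]+\infty&\text{otherwise.}\end{cases}$$

We replace step 3 by letting $z_t$ be the mean of the density proportional to

$$\exp\Big(-\frac{\|w\|^2}{2\sigma^2}-\sum_{i\le t}\psi_i(w)\Big),\qquad\text{where }\ \sigma^2=\frac{r^2}{9\theta^2}+\frac{R^2}d .$$

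**Theorem 4.5 (Convergence bound in dimension $d$).** *This variant satisfies*

$$\Delta_T\le\Delta_0\exp\Big(-\theta\Big[\frac T4-d\ln\Big(1+\frac{9\theta^2\rho^2}d\Big)\Big]\Big).$$

*If we set $\theta=1$ and replace each $\beta_t^+$ by $0$, then $\Delta_T=0$ once $T>4d\ln(1+9\rho^2/d)$.*

The proof is in Appendix F. This result concerns oracle calls only; we do not bound the cost of computing the means.

### 4.6 Relation to prior algorithms

The closest prior methods apply Monteiro–Svaiter acceleration to ball oracles. Carmon et al. (2020) use $O(\rho^{2/3}L)$ iterations, each with a bisection. Carmon et al. (2022) remove the bisection by damping momentum, and their bound is also linear in $L$. Our weights $s_t$ serve a similar purpose to their damping. For $\ell_p$ balls, Adil et al. (2024) and Contreras et al. (2025) obtain the exponent $\kappa/(\kappa+1)$ on $\rho$, up to logarithmic factors. Richtárik and Li (2026) refine the theory of the unaccelerated method and study the choice of radii.

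Several of our ingredients are known. Johnson and Guestrin (2018) use a capsule along the segment between two iterates to cover all values of an unknown coupling coefficient, in a working set method for strongly convex problems. Capsules play the same role in §2. Searching such a segment also appears in geometric descent (Bubeck et al., 2015). Vankov et al. (2025) use a line search to obtain $O((MR)^{2/3}L)$ iterations in the last example of §3.2. Querying an average of an online learner's iterates is standard (Cutkosky, 2019), as is giving the learner normalized directions (Orabona, 2023).

Our analysis differs in charging the *logarithm* of the suboptimality to the learner's regret. It requires no gradient magnitudes and no Lipschitz or smoothness constants.

## 5 Lower bounds

Our hard instances are maxima of simple pieces with geometrically decreasing weights. Each query reveals one piece, and the output must pay for a piece that remains hidden.

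### 5.1 An exact bound for capsules

**Theorem 5.1 (Exact optimality of CapsuleCut).** *Let $1\le T<\rho^2$ and $d\ge3T+2$. Consider a deterministic algorithm that makes $T$ ball or capsule queries, each answered by some minimizer and its value. Over instances and valid answers, the supremum of its relative error is at least $(1-\sqrt T/\rho)^T$.*

We prove this in Appendix G. With Theorem 2.2, it identifies the deterministic minimax error for capsules as exactly $(1-\sqrt T/\rho)_+^T$.

### 5.2 Randomized algorithms and local oracles

**Theorem 5.2 (Lower bound in high dimension).** *Consider the $\ell_p$ norm with $1<p<\infty$, and let $\kappa=\max\{2,p\}$. Assume either*

1. *$T+1\le\min\{(\rho/12)^\kappa,\ (\rho L/15)^{\kappa/(\kappa+1)}\}$, or*
2. *$p=2$, $\epsilon=0$, and $T<\rho^2$.*

*Then for all large enough $d$, every randomized algorithm that makes $T$ local queries fails with probability at least $0.9$ on some instance. For $p=2$ and deterministic algorithms, $d\ge2T+2$ suffices.*

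The proof is in Appendix H.

### 5.3 Fixed dimension

**Theorem 5.3 (Lower bound in low dimension).** *Let $d\ge2$, $n=d-1$, and $\epsilon\in[0,1/2]$. Suppose an integer $k\ge1$ satisfies $120\cdot110^k\le\sqrt{N/n}$. Then every deterministic algorithm that makes fewer than $kn$ local queries fails on some instance in $\mathbb R^d$.*

We prove this in Appendix I.

### 5.4 The resulting complexity

The upper and lower bounds combine as follows (Appendix J).

**Theorem 5.4 (Complexity of ball oracles).** *Let $\rho\ge1$ and $\epsilon\in[0,1/2]$, and define $N$ by (1). The following hold for cut, ball, and local oracles.*

1. *In Euclidean spaces of unrestricted dimension, the deterministic and randomized complexities are $\Theta(N)$. For $\epsilon=0$, both equal $\lceil\rho^2\rceil$.*
2. *In Euclidean dimension $d\ge2$, the deterministic complexity is $\Theta\big(d\ln(1+N/d)\big)$.*
3. *In $\ell_p$ spaces of unrestricted dimension, with $1<p<\infty$ and $\kappa=\max\{2,p\}$, the deterministic and randomized complexities are $\Theta\big(\min\{\rho^\kappa,(\rho L)^{\kappa/(\kappa+1)}\}\big)$.*

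*The constants in parts 1 and 2 are universal. Those in part 3 depend only on $p$.*

### 5.5 Relation to prior lower bounds

Carmon et al. (2020) introduced the local oracle model for this problem and proved the $\Omega(\rho^{2/3})$ bound. Their instance, like that of Nemirovski (1994), separates its pieces by additive offsets. We use multiplicative weights, which let the chain continue through many scales of the objective and produce the dependence on $L$.

Hiding pieces with random sign vectors is a standard device in $\ell_p$ spaces (Diakonikolas and Guzmán, 2020). Theorem 5.3 adapts the nested cubes of Nemirovski and Yudin (1983). We place the cubes in a cone whose apex is the starting point, so that the initial gap stays small even when there are many levels.

## 6 Discussion

We determined how many ball minimizations are needed for convex optimization at every accuracy. Acceleration gives a superlinear rate, and it improves the order of the $\lceil\rho^2\rceil$ bound precisely when $\ln(1/\epsilon)\ll\rho^2$. For exact minimization, recentering the ball at each answer is already optimal.

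Two finer questions remain. For deterministic algorithms with a ball oracle and $1\ll N\ll\rho^2$, Corollary 4.3 and Theorem 5.1 place the leading constant between $1$ and $1.89$. We do not know its value. Also, our tight bound in fixed dimension covers only deterministic algorithms.

## A Proof of Lemma 2.1

If $a\le0$, then (2) gives $f(x^\star)\ge f(v)$, a contradiction. Now assume $b>0$, and let $w=x+\frac b{a+b}(x^\star-x)$. Since $\langle u,x^\star-x\rangle=a+b$, we have $\langle u,w-v\rangle=0$. By (2) and convexity,

$$f(v)\le f(w)\le\frac a{a+b}f(x)+\frac b{a+b}f(x^\star).$$

Subtracting $f(x^\star)$ completes the proof. ∎

## B Proof of Theorem 2.2

Assume $\Delta_T>0$. Each capsule contains the previous iterate, so $\Delta_t>0$ for all $t\le T$.

The point $x_t$ minimizes $f$ over $B(y_t,r)$, because this ball lies in the capsule and contains $x_t$. Thus $(x_t,u_t)$ is a cut. Since $y_t$ is the projection of $x_t$ onto the segment, $\langle u_t,w-y_t\rangle\le0$ for all $w\in[x_{t-1},z_{t-1}]$. It follows that

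$$\langle u_t,x_t-x_{t-1}\rangle\ge r,\qquad\langle u_t,x_t-z_{t-1}\rangle\ge r .$$

Let $a_t=\langle u_t,x^\star-x_t\rangle$ and $c_t=\langle u_t,x^\star-z_{t-1}\rangle$. Lemma 2.1 gives $c_t\ge a_t+r>r$ and

$$\frac{\Delta_t}{\Delta_{t-1}}\le\frac{a_t}{a_t+r}\le1-\frac r{c_t}.$$

With $\gamma=R/\sqrt T$, we have $\|z_t-x^\star\|^2=\|z_{t-1}-x^\star\|^2-2\gamma c_t+\gamma^2$. Summing over $t$,

$$rT<\sum_{t=1}^Tc_t\le\frac{R^2}{2\gamma}+\frac{T\gamma}2=R\sqrt T .$$

In particular, $\Delta_T>0$ requires $\sqrt T<\rho$. The function $c\mapsto\ln(1-r/c)$ is increasing and concave on $(r,\infty)$. Jensen's inequality therefore gives $\Delta_T/\Delta_0\le(1-r\sqrt T/R)^T$. ∎

## C Proof of Lemma 4.1

We drop the subscript $t$ and write $x=x_{t-1}$, $z=z_{t-1}$. Since $\Delta_t>0$, we have $f(v)>f(x^\star)$. Define $a>0$ and $b=r\beta$ as in Lemma 2.1. Using $y-x=\theta(z-x)$ and the depth of the cut,

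$$b=\langle u,v-y\rangle+\theta\langle u,z-x\rangle\ge r+\theta(a+b)-r\zeta .$$

Equivalently,

$$\theta(a+b)\le r(\beta-1+\zeta). \tag{3}$$

**Part 1.** If $b>0$, the left side of (3) is positive. Lemma 2.1 and $f(x_t)\le f(v)$ give

$$\pi\ge-\ln\Big(1-\frac b{a+b}\Big)\ge\frac b{a+b}\ge\frac{\theta\beta}{\beta-1+\zeta}.$$

**Part 2.** Rearranging (3) gives $r(\zeta-1)\ge\theta a-(1-\theta)b$. The right side is positive if $b\le0$ or $\theta=1$.

**Part 3.** If $\beta\le0$, then $s=1$, and part 2 gives $1+s^2-2s\zeta<0\le\pi/\theta$.

If $\beta>0$, let $X=\beta-1+\zeta>0$. By part 1 and the AM–GM inequality,

$$\frac\pi\theta+2s\zeta\ge\frac\beta X+2sX-2s\beta+2s\ge2\sqrt{2s\beta}-2s\beta+2s .$$

When $\beta\ge1/2$, we have $2s\beta=1$, and the right side equals $1+2s\ge1+s^2$. When $\beta<1/2$, we have $s=1$, and the right side is at least $2=1+s^2$. ∎

## D Proof of Theorem 4.2 and Corollary 4.3

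Assume $\Delta_T>0$, and let $R_t=\|z_t-x^\star\|$. Expanding the update gives

$$R_{t-1}^2-R_t^2=\frac{r^2}{\theta_t^2}\big(2s_t\zeta_t-s_t^2\big). \tag{4}$$

By part 3 of Lemma 4.1,

$$\frac{\pi_t}{\theta_t^3}\ge\frac1{\theta_t^2}-\frac{R_{t-1}^2-R_t^2}{r^2}.$$

Since $\pi_t\ge0$ and $\theta_t\ge\theta_T$, summing yields $\theta_T^{-3}\sum_t\pi_t\ge\sum_t\theta_t^{-2}-\rho^2$. This proves the theorem. We next consider the three parts of the corollary.

**Part 1.** For constant $\theta=\sqrt{T/3}/\rho$, the total progress is at least $\theta T-\theta^3\rho^2=2T^{3/2}/(\sqrt{27}\rho)$. The last claim follows from $(27/4)^{1/3}<1.89$.

**Part 2.** Let $A=6L$. Since $L\le\rho^2$, we have $T\ge7(\rho L)^{2/3}\ge7L\ge A$. Comparison with an integral gives $\sum_t\theta_t^{-2}\ge((T+A)^3-A^3)/(3A^2)$. The total progress is therefore at least

$$\frac A3-\frac{A^4}{3(T+A)^3}-\frac{A^3\rho^2}{(T+A)^3}\ge2L-\frac L4-\frac{216}{343}L\ge L .$$

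**Part 3.** Part 2 of Lemma 4.1 gives $\zeta_t>1$. With $s_t=\theta_t=1$, equation (4) gives $R_{t-1}^2-R_t^2>r^2$. Hence $\Delta_T>0$ implies $T<\rho^2$. ∎

## E Proof of Theorem 4.4

Assume $\Delta_T>0$. For constant $\theta$, the regret bound gives $\sum_ts_t\zeta_t\le\theta\,\mathrm{Reg}_T/r$. By part 3 of Lemma 4.1,

$$\sum_t\pi_t\ge\theta T-2\theta^2\,\mathrm{Reg}_T/r .$$

Substituting $\theta=rT/(4\,\mathrm{Reg}_T)$ proves the first claim.

If $\theta_t=s_t=1$, then part 2 of the lemma gives $T<\sum_t\zeta_t\le\mathrm{Reg}_T/r$. This proves the second claim. ∎

## F Proof of Theorem 4.5

We use two published facts.

- *Grünbaum's inequality for log-concave densities* (Lovász and Vempala, 2007): any closed half-space containing the mean has probability at least $1/e$.
- *Šidák's inequality* (Šidák, 1967): for a centered Gaussian vector $(Y_1,\dots,Y_T)$ and $\gamma>0$, we have $\Pr(\max_t|Y_t|\le\gamma)\ge\prod_t\Pr(|Y_t|\le\gamma)$.

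Assume $\Delta_T>0$. Let $\mu_\sigma=\mathcal N(0,\sigma^2I)$ and $Z_t=\int\exp(-\sum_{i\le t}\psi_i)\,d\mu_\sigma$. The densities defining the $z_t$ are log-concave. They are well defined by induction, because $\psi_t$ is finite on $\{E_t>0\}$, which has positive probability under the preceding density.

**Upper bound on $Z_T$.** We have $\psi_t\ge0$ everywhere and $\psi_t\ge1$ on $\{E_t\le0\}$. Grünbaum's inequality gives

$$Z_t\le\big(1-e^{-1}(1-e^{-1})\big)Z_{t-1}\le0.77\,Z_{t-1}.$$

Thus $Z_T\le0.77^T$.

**Lower bound on $Z_T$.** Let $\gamma=r/\theta$ and $S=\{w:|\langle u_t,w\rangle|\le\gamma\text{ for all }t\le T\}$. For $w\in x^\star+S$, we have $E_t(w)\ge\zeta_t-1$. If $\beta_t>0$, part 1 of Lemma 4.1 gives $\psi_t(w)\le\pi_t/\theta$. If $\beta_t\le0$, part 2 gives $\psi_t(w)=0$. Hence

$$Z_T\ge\mu_\sigma(x^\star+S)\exp\Big(-\frac1\theta\sum_t\pi_t\Big). \tag{5}$$

Because $S$ is symmetric,

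$$\mu_\sigma(x^\star+S)=e^{-\|x^\star\|^2/(2\sigma^2)}\int_S\cosh\big(\langle w,x^\star\rangle/\sigma^2\big)\,d\mu_\sigma(w)\ge e^{-R^2/(2\sigma^2)}\mu_\sigma(S).$$

Let $\sigma_0=\gamma/3\le\sigma$. Comparing densities and applying Šidák's inequality,

$$\mu_\sigma(S)\ge(\sigma_0/\sigma)^d\,\mu_{\sigma_0}(S)\ge(\sigma_0/\sigma)^d\,0.997^T .$$

With $h=9\theta^2\rho^2/d$, we have $\sigma^2=\sigma_0^2(1+h)$, and so

$$\frac{R^2}{2\sigma^2}+d\ln\frac\sigma{\sigma_0}=\frac d2\Big(\frac h{1+h}+\ln(1+h)\Big)\le d\ln(1+h).$$

Since $\ln(0.997/0.77)>1/4$, the two bounds on $Z_T$ imply

$$\frac1\theta\sum_t\pi_t\ge\frac T4-d\ln(1+h).$$

This is the first claim.

For the second claim, $\theta=1$ gives $\zeta_t>1$ for every $t$. With $\beta_t^+$ replaced by $0$, all $\psi_t$ vanish on $x^\star+S$, and the upper bound on $Z_T$ is unchanged. Then (5) holds without its exponential factor, so $\Delta_T>0$ implies $T\le4d\ln(1+h)$. ∎

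## G Proof of Theorem 5.1

Fix $\gamma\in(r,R/\sqrt T)$. Let $q=1-r/\gamma$ and $\delta=\sqrt{R^2-T\gamma^2}$. We regard a ball as a capsule with equal endpoints.

After query $t$, choose a unit vector $\xi_t$ orthogonal to $\xi_1,\dots,\xi_{t-1}$ and to all endpoints queried so far. Define

$$\ell_t(w)=q^{t-1}(\gamma-\langle\xi_t,w\rangle),\qquad f_t=\max\{0,\ell_1,\dots,\ell_t\}.$$

Answer with a minimizer $v_t$ of $f_t$ over the capsule, and with the value $f_t(v_t)$. We choose $v_t$ in the span of the two endpoints and $\xi_1,\dots,\xi_t$. This is possible because projecting onto that span preserves both $f_t$ and membership in the capsule.

Given the output $\hat x$, choose a unit vector $\xi_{T+1}$ orthogonal to $\hat x$, all endpoints, and all earlier $\xi_t$. Dimension $3T+2$ allows these choices. Let

$$\ell_{T+1}(w)=q^T\gamma\big(1-\langle\xi_{T+1},w\rangle/\delta\big),\qquad f=\max\{f_T,\ell_{T+1}\}.$$

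We check that the answers are valid for $f$. On capsule $t$, we have $\langle\xi_t,w\rangle\le r$, so $f_t(v_t)\ge q^{t-1}(\gamma-r)=q^t\gamma$. For $j>t$, orthogonality gives $\ell_j(v_t)=q^{j-1}\gamma\le q^t\gamma$. Thus $f(v_t)=f_t(v_t)$. Since $f\ge f_t$, the point $v_t$ minimizes $f$ over the capsule.

The point $x^\star=\gamma\sum_{t\le T}\xi_t+\delta\xi_{T+1}$ has norm $R$ and satisfies $f(x^\star)=0=\min f$. Also, $f(0)=\gamma$ and $f(\hat x)\ge q^T\gamma$. Letting $\gamma\uparrow R/\sqrt T$ completes the proof. ∎

## H Proof of Theorem 5.2

Let $n=T+1$. We choose parameters $\gamma,\delta,\eta$ according to the assumption that holds.

- Under assumption 1, let $\gamma=\delta=R/(3n^{1/\kappa})$ and $\eta=r$. Then $\gamma\ge4r$.
- Under assumption 2, choose $\gamma>r$ and $\delta\in(0,\gamma]$ with $T\gamma^2+\delta^2\le R^2$. Then choose $0<\eta<\min\{\delta,\gamma-r\}$.

In both cases, let

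$$q=\frac{\gamma-r-\eta}{\gamma+r+\eta}\in(0,1),\qquad R'=2R+\gamma+r .$$

**Random directions.** We need independent vectors $\xi_1,\dots,\xi_n$ of dual norm one with two properties as $d\to\infty$:

- (P1) $\sup_{\|y\|\le R'}\mathbb E\langle\xi_i,y\rangle^2\to0$ for each $i$.
- (P2) With probability tending to one, some $x^\star$ with $\|x^\star\|\le R$ satisfies $\langle\xi_i,x^\star\rangle\ge\gamma$ for $i\le T$ and $\langle\xi_n,x^\star\rangle\ge\delta$.

For $p\ge2$, let $\varsigma_1,\dots,\varsigma_n$ be uniform sign vectors supported on disjoint blocks of size $m=\lfloor d/n\rfloor$. Set $\xi_i=m^{1/p-1}\varsigma_i$. Hölder's inequality on block $i$ gives $\mathbb E\langle\xi_i,y\rangle^2\le\|y\|_p^2/m$, which proves (P1). For (P2), take $x^\star=m^{-1/p}(\gamma\sum_{i\le T}\varsigma_i+\delta\varsigma_n)$. Its norm is $(T\gamma^p+\delta^p)^{1/p}\le R$.

For $p<2$, only assumption 1 applies. Let the $\varsigma_i$ be uniform in $\{\pm1\}^d$, and set $\xi_i=d^{1/p-1}\varsigma_i$. Then $\mathbb E\langle\xi_i,y\rangle^2\le d^{2/p-2}\|y\|_p^2$, which proves (P1). With probability tending to one, $|\langle\varsigma_i,\varsigma_j\rangle|\le d/(2n)$ for all $i\ne j$. In that case, $x^\star=2\gamma d^{-1/p}\sum_i\varsigma_i$ satisfies $\langle\xi_i,x^\star\rangle\ge\gamma$ for all $i$, and

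$$\|x^\star\|_p\le d^{1/p-1/2}\|x^\star\|_2\le\gamma\sqrt{6n}\le R .$$

**The instance.** Define $\ell_i(w)=q^{i-1}(\gamma-\langle\xi_i,w\rangle)$ for $i\le T$, and $\ell_n(w)=q^T(\delta-\langle\xi_n,w\rangle)$. Let

$$f_t(w)=\max\{0,\ 2(\|w\|-R),\ \ell_1(w),\dots,\ell_t(w)\},\qquad f=f_n .$$

We have $0<f(0)\le\gamma$. On the event in (P2), $f$ is an instance with minimum value $0$.

**Hiding later pieces.** Simulate the algorithm, answering query $t$ with the restriction of $f_t$. Let $y_1,\dots,y_T$ be the queries and $y_n$ the output. Each $y_t$ is independent of $\xi_t,\dots,\xi_n$. By (P1), Chebyshev's inequality, and a union bound, the following holds with probability tending to one, uniformly over algorithms:

$$|\langle\xi_j,y_t\rangle|\le\eta\quad\text{for all }t\le j\le n\text{ with }\|y_t\|\le R'. \tag{6}$$

Assume (6), and consider $w\in B(y_t,r)$ with $t\le T$. If $\|y_t\|\le R'$, then for every $j>t$,

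$$\ell_t(w)\ge q^{t-1}(\gamma-r-\eta)=q^t(\gamma+r+\eta)\ge\ell_j(w).$$

If $\|y_t\|>R'$, then $\|w\|\ge2R+\gamma$, so every $\ell_j(w)\le\gamma+\|w\|\le2(\|w\|-R)$. In both cases $f=f_t$ on the ball. The simulation therefore agrees with the actual run on $f$.

**The error.** If $\|y_n\|>R'$, then $f(y_n)\ge\gamma$. Otherwise $f(y_n)\ge q^T(\delta-\eta)$. The relative error is thus at least $q^T(\delta-\eta)/\gamma>0$, which is a failure under assumption 2.

Under assumption 1, $2r/\gamma\le1/2$. Since $\ln\frac{1+x}{1-x}\le2.2x$ on $[0,1/2]$, we have $q>e^{-5r/\gamma}$. Also, $(\delta-\eta)/\gamma=1-r/\gamma\ge q$. The relative error is at least

$$q^n>\exp\big(-15n^{1+1/\kappa}/\rho\big)\ge\epsilon .$$

For large $d$, (6) and the event in (P2) hold together with probability at least $0.9$. Averaging over the directions gives a fixed instance with the stated failure probability.

Finally, suppose $p=2$ and the algorithm is deterministic. Choose each $\xi_t$ to be a unit vector orthogonal to $y_1,\dots,y_t$ and $\xi_1,\dots,\xi_{t-1}$. This is possible when $d\ge2n$. Then (6) holds, and $x^\star=\gamma\sum_{i\le T}\xi_i+\delta\xi_n$ has the properties in (P2). ∎

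## I Proof of Theorem 5.3

By adding dummy queries, assume the queries are $y_1,\dots,y_{kn-1}$ and the output is $y_{kn}$. Divide these points into $k$ consecutive epochs of length $n$. Index coordinates by $0,1,\dots,n$, and define

$$\tau(w)=\frac{2w_0}R,\qquad D=\frac R{2\sqrt n},\qquad D_j=4^{-j}D .$$

### I.1 Nested cubes

We construct centers $o^1=0,o^2,\dots,o^{k+1}\in\mathbb R^n$ with $o^{j+1}_i=o^j_i\pm D_j$.

Consider step $t$ of epoch $j$, and write $y=y_t$ and $\tau=\tau(y)$. Among the coordinates in $\{1,\dots,n\}$ not yet used in this epoch, choose $i$ to maximize $|y_i-\tau o^j_i|$. Choose the sign in $o_i^{j+1}$ so that

$$|y_i-\tau o^{j+1}_i|=|y_i-\tau o^j_i|+|\tau|D_j .$$

Define the convex function

$$\lambda_t(w)=|w_i-\tau(w)\,o^{j+1}_i|-\tau(w)D_j/3 .$$

We will use the identity

$$\sum_{j<m\le j'}D_m+\frac{D_{j'}}3=\frac{D_j}3\qquad(0\le j\le j'). \tag{7}$$

It implies $|o_i^{j+1}|+D_j/3\le D/3$, so $\lambda_t$ is $2$-Lipschitz. It also implies that $x^\star=(R/2,o^{k+1})$ satisfies $\lambda_t(x^\star)\le0$ for all $t$. Note that $\|x^\star\|\le R$, $\tau(x^\star)=1$, and $\lambda_t(0)=0$.

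Let $M_t$ be the maximum of $\lambda_s(y_t)$ over steps $s\le t$ of epoch $j$. We claim:

- (a) $M_t\ge\frac23|\tau|D_j$.
- (b) $\lambda_s(y_t)\le M_t$ for all $s$ in epoch $j$.
- (c) $\lambda_s(y_t)\le2M_t$ for all $s$ in later epochs.

The choice of sign gives (a). The choice of coordinate gives $\lambda_s(y_t)\le\lambda_t(y_t)$ for later steps $s$ of the same epoch, which proves (b). By (b), every coordinate $i$ satisfies $|y_i-\tau o_i^{j+1}|\le M_t+|\tau|D_j/3$. For $s$ in a later epoch, (7) then gives $\lambda_s(y_t)\le M_t+\frac23|\tau|D_j$, and (c) follows from (a).

### I.2 Weighting the pieces

Fix $\theta\in(0,1]$, and let $\Gamma=10r/\theta$. For $t$ in epoch $j$, let $\omega_t=2^{-j}e^{-\theta t}$. Define

$$G_t=\max\{0,\omega_1\lambda_1,\dots,\omega_t\lambda_t\},\qquad G=G_{kn}.$$

For $s>t$ and $w\in B(y_t,r)$, properties (b) and (c) give

$$\omega_s\lambda_s(w)\le\omega_te^{-\theta}(M_t+2r).$$

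If $M_t\ge8r/\theta$, the inequality $1-e^{-\theta}\ge\theta/2$ shows that the right side is at most $\omega_t(M_t-2r)\le G_t(w)$. If $M_t<8r/\theta$, the right side is at most $\Gamma$. Therefore, on $B(y_t,r)$,

$$\max\{G,\Gamma\}=\max\{G_t,\Gamma\},\qquad\text{and}\qquad G=G_t\ \text{ if }M_t\ge\Gamma. \tag{8}$$

We also have $G(0)=G(x^\star)=0$. By (a), the output satisfies

$$G(y_{kn})\ge2^{-k}e^{-\theta kn}D_k/3\qquad\text{if }\tau(y_{kn})\ge1/2. \tag{9}$$

### I.3 Choosing the instance

By the definition of $N$ and the assumption on $k$,

$$\frac\rho{\sqrt n}\ge120\cdot110^k,\qquad\frac{\rho L}{n^{3/2}}\ge120\cdot110^k. \tag{10}$$

In each case below, we define $f$ in terms of $G$, and we answer query $t$ using $G_t$ in place of $G$.

**Case 1: $L<5k$.** Let $\theta=1/n$ and

$$f=\max\{0,\ 1-\tau,\ G/\Gamma-1\}.$$

The answers are valid by (8). We have $f(0)=1$ and $f(x^\star)=0$.

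If $\tau(y_{kn})<1/2$, then $f(y_{kn})>1/2$. Otherwise, (10) and $L<5^k$ give $\rho/n^{3/2}\ge120\cdot22^k$. By (9),

$$\frac{G(y_{kn})}\Gamma\ge\frac\rho{60\,n^{3/2}(8e)^k}\ge2,$$

so $f(y_{kn})\ge1$. The algorithm fails in either event.

**Case 2: $L\ge5k$.** Let $\theta=\min\{1,L/(2kn)\}$ and

$$f=\max\{G,\ 4\Gamma(1-\tau)\}.$$

Then $f(0)=4\Gamma$ and $f(x^\star)=0$. By (10), $\theta\rho/\sqrt n\ge60\cdot4^k$, which is equivalent to $D_k\ge3\Gamma$.

If $\tau(y_t)\ge1/2$, then $M_t\ge D_k/3\ge\Gamma$, and the second part of (8) shows that the answer is valid. If $\tau(y_t)<1/2$, then $\tau\le1/2+2/\rho\le3/4$ on the ball. There $4\Gamma(1-\tau)\ge\Gamma$, and the first part of (8) shows that the answer is valid.

If $\tau(y_{kn})<1/2$, the relative error exceeds $1/2$. Otherwise, by (9), it is at least $2^{-k-2}e^{-\theta kn}$. This is positive, which settles $\epsilon=0$. For $\epsilon>0$, it exceeds $e^{-L}$, because $\theta kn\le L/2$ and $(k+2)\ln2<5k/2\le L/2$. ∎

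## J Proof of Theorem 5.4

At least one call is necessary, because no output succeeds for both $|w_1-R|$ and $|w_1+R|$. A lower bound on $T+1$ therefore gives a lower bound on $T$ of the same order. Under our assumptions, each expression in the theorem is also bounded below by a positive constant, so rounding does not affect its order.

**Part 1.** Parts 1 and 3 of Corollary 4.3 give the upper bound $\min\{\lceil\rho^2\rceil,\lceil1.89(\rho L)^{2/3}\rceil\}$. When the second term is strictly smaller, it is less than $\rho^2$, so the condition $T\le3\rho^2$ holds. Theorem 5.2 with $p=2$ gives the lower bound $\Omega(N)$, and it gives $\lceil\rho^2\rceil$ when $\epsilon=0$.

**Part 2, upper bound.** If $N\le d$, then $d\ln(1+N/d)\ge N\ln2$, and part 1 suffices. Assume $N>d$.

If $L\le d$, then $L<\rho^2$, so $N^3=\rho^2L^2$. Theorem 4.5 with $\theta=L/d$ gives success once

$$T\ge4d\big(1+\ln(1+9(N/d)^3)\big).$$

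If $L>d$, then $N^3=\min\{\rho^6,\rho^2L^2\}\ge\rho^2d^2$, so $\rho^2/d\le(N/d)^3$. The second claim of Theorem 4.5 gives success for the same $T$. In both cases, $O(d\ln(1+N/d))$ calls suffice.

**Part 2, lower bound.** If $k=1$ satisfies the condition of Theorem 5.3, take the largest $k$ that does. Then $\ln(1+N/d)=O(k)$, and at least $k(d-1)\ge kd/2$ calls are necessary. Otherwise $N=O(d)$. The last claim of Theorem 5.2 then gives $\Omega(\min\{N,d\})=\Omega(N)$ calls, and $N\ge d\ln(1+N/d)$.

**Part 3.** Apply Theorem 4.4 with $\mathrm{Reg}_T=C_pRT^{1-1/\kappa}$. It gives success when $T^{1+1/\kappa}\ge8C_p\rho L$, and it gives an exact minimizer when $T\ge(C_p\rho)^\kappa$. Theorem 5.2 gives the matching lower bound. ∎
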